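\documentclass[11pt,a4paper,reqno]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{claim}{Claim}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\dH}{d^{\textnormal{H}}}
\newcommand{\deltaH}{\delta^{\textnormal{H}}_q}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cl}{\operatorname{cl}}

\title{The Number and Typical Structure of Non-Linear Codes\\
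of Fixed Rate over Moderately Large Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the set of all $q$-ary block codes of length $n$ and minimum distance at least~$d$, when $n$ grows and $k=n-d+1$ satisfies $k/n\to R\in(0,1)$. For alphabets with $n^{C}\le \ln q\le n^{-C}\binom nk^{1/2}$, where $C$ depends on $R$, we prove that there are $2^{(c(R)+o(1))q^k}$ such codes, with
$$c(R)=\max_{h\in\{0,1,2,\dots\}}\ \frac{\log_2(2^h+1)}{(1+R)^h}.$$
In the same range, and outside a discrete set of rates, almost every code takes all but $o(q^k)$ of its words from an asymptotically optimal packing of binary cubes, whose dimension is the maximizer $h$. The subsets of one MDS code give the right exponent exactly when $R\ge\log_2(3/2)$, and for these rates the lower bound on $q$ can be relaxed to all prime powers $q\ge n$. The upper bound on $\ln q$ is optimal up to the polynomial factor.
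\end{abstract}

\section{Introduction}

What does an error-correcting code look like, if all we know about it is a lower bound on its minimum distance? Call a set of $q$-ary words of length $n$ a \emph{$d$-code} if its words are at pairwise Hamming distance at least $d$, and let $k=n-d+1$. By the Singleton bound, a $d$-code has at most $q^k$ words. Gruica and Ravagnani~\cite{GR} proved that, for fixed $n$ and large $q$, a random set of words stops being a $d$-code when its cardinality passes $q^{k/2}$. Good non-linear codes are therefore rare. This leaves open how many of them there are, and what most of them look like.

The problem of counting codes goes back to Sapozhenko. Balogh, Treglown and Wagner~\cite{BTW} treated binary codes of small distance, and Dong, Mani and Zhao~\cite{DMZ} treated every fixed alphabet and a much wider range of distances. They bound the number of codes by $2^{(1+o(1))H}$, where $H$ is the sphere-packing bound. This is tight when nearly perfect codes exist, but not when $d$ is linear in $n$. See~\cite{WHW,HR,MV} for related counts in the Lee metric, for anticodes, and in finite geometry. To our knowledge, the logarithm of the number of codes had not been determined asymptotically for any family of growing length in which both the rate and the relative distance stay positive.

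In this paper we do so in the setting of Reed--Solomon codes: the length $n$ goes to infinity, $k/n$ tends to a rate $R\in(0,1)$, and $q$ grows with $n$. Write $N_q(n,d)$ for the number of $d$-codes.

\begin{remark}
The subsets of a Reed--Solomon code show that $N_q(n,d)\ge 2^{q^k}$ for all prime powers $q\ge n$. In many enumeration problems the subsets of an extremal object give the right exponent; see e.g.~\cite{MV}. One may thus expect the typical $d$-code to be a random half of a nearly optimal one. In the range of alphabets considered below, this is true for $R>\log_2(3/2)=0.5849\ldots$ and false for $R<\log_2(3/2)$.
\end{remark}

Our main result, Theorem~\ref{thm:count}, is the formula
\begin{equation}\label{eq:main}
\log_2N_q(n,d)\sim c(R)\,q^k,\qquad c(R)=\max_{h\in\{0,1,2,\dots\}}\frac{\log_2(2^h+1)}{(1+R)^h}.
\end{equation}
If $j$ denotes the smallest maximizer, then the formula holds whenever
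\begin{equation}\label{eq:range}
n^{j+2}\le \ln q\le n^{-4-1/R}\binom nk^{1/2}.
\end{equation}
For $R\ge\log_2(3/2)$ we have $j=0$ and $c(R)=1$, and the lower bound in~\eqref{eq:range} can be replaced by the condition that $q\ge n^3$ or that $q\ge n$ is a prime power.

The integer $j$ describes the typical code. Under the same assumptions, and if the maximizer is unique, almost every $d$-code consists, up to $o(q^k)$ words, of at most one vertex from each member of an asymptotically optimal packing of $j$-dimensional binary cubes (Theorem~\ref{thm:structure}). The dimension jumps at infinitely many rates, the first being $0.5849\ldots$, $0.4649\ldots$ and $0.3652\ldots$. For example, at rate $1/2$ and in the range~\eqref{eq:range} there are $3^{(2/3+o(1))q^k}$ codes, and almost all of them have $(4/9+o(1))q^k$ words. In a similar range of alphabets we also count the codes whose cardinality is a prescribed fraction of $q^k$, which evaluates the density function of~\cite{GR} there (Theorem~\ref{thm:density}).

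In the last part of the paper we show that the upper bound in~\eqref{eq:range} is optimal up to its polynomial factor. As soon as $\ln q\ge\binom nk^{1/2}$, the random greedy algorithm produces so many codes that $q^{-k}\log_2 N_q(n,d)$ tends to infinity (Theorem~\ref{thm:large}).

As in~\cite{BTW,DMZ}, the upper bound uses the container algorithm of Kleitman and Winston~\cite{KW}. The new inputs are two supersaturation estimates for the Singleton bound and a reduction of the count to an isoperimetric problem for projections. For the lower bound we construct asymptotically optimal packings of cubes. That moving codewords locally may give more codes than deleting them was suggested heuristically in~\cite[Section~5]{BTW}, using a hypothetical partition of the binary Hamming space into balls. Other borrowed ideas are credited where they are used.

\section{Preliminaries}

Let $\Sigma$ be an alphabet of size $q\ge2$, not necessarily a prime power, and let $\dH$ be the Hamming distance on $\Sigma^n$. For $T\subseteq[n]=\{1,\dots,n\}$ we write $x_T$ for the restriction of a word $x$ to $T$, and $K_T=\{x_T\mid x\in K\}$ for the projection of a set $K$. Sets with fewer than two words count as $d$-codes.

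\begin{notation}
We fix $R\in(0,1)$ and sequences $k=k(n)$ and $q=q(n)$ with $k/n\to R$. We let
$$d=n-k+1,\qquad r=n-k,\qquad M=q^k,\qquad B=\binom nk,\qquad s=\lfloor 1/R\rfloor+1.$$
Limits are for $n\to+\infty$, and $n$ is always assumed to be large; in particular $sk\ge n$. Error terms are uniform in the subsets of $\Sigma^n$ under consideration. A \emph{$k$-set} is a subset of $[n]$ of cardinality $k$.
\end{notation}

Two words are at distance less than $d$ if and only if they agree on some $k$-set. If $T$ is a uniformly random $k$-set, then
\begin{equation}\label{eq:agree}
\PP(x_T=y_T)\le (r/n)^{\dH(x,y)}.
\end{equation}

\begin{definition}
An \emph{$h$-cube} is a set $\Sigma_1\times\dots\times\Sigma_n\subseteq\Sigma^n$ in which $h$ factors have two elements and the others have one. A \emph{packing} is a family of cubes such that words from different members are at distance at least $d$.
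\end{definition}

Choosing at most one word from each member of a packing gives a $d$-code. Hence a packing of $P$ cubes of dimension $h$ yields $(2^h+1)^P$ codes.

For every prime power $q\ge n$, evaluating the polynomials of degree less than $k$ at $n$ distinct points of $\F_q$ gives a \emph{Reed--Solomon code}. It projects bijectively onto $\F_q^T$ for each $k$-set $T$. To handle other alphabets we use the fact that $[x-x^{3/5},x]$ contains a prime for all large $x$; see~\cite{Hux}. It implies that
\begin{equation}\label{eq:prime}
\text{for every real $x\ge n^3$ there is a prime $p$ with $n\le p\le x$ and $p^k=(1-o(1))x^k$.}
\end{equation}

\begin{definition}
For a real number $z>0$, with $h$ ranging over the non-negative integers, let
$$c(R,z)=\max_{h}\frac{\log_2(1+2^hz)}{(1+R)^h},\qquad c(R)=c(R,1),\qquad R_h=\frac{\ln(2^{h+1}+1)}{\ln(2^h+1)}-1 .$$
\end{definition}

The function $g(t)=\ln\ln(1+e^t)$ is strictly concave. Indeed, $1/g'(\ln y)=(1+y)\ln(1+y)/y$ is strictly increasing in $y$, because its numerator is strictly convex and vanishes at $0$. Since $\ln(1+R_h)=g((h+1)\ln2)-g(h\ln 2)$, the sequence $R_0=\log_2(3/2),R_1,R_2,\dots$ decreases strictly, and its limit is $0$.

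\begin{notation}
Put $R_{-1}=1$. From now on, $j$ is the integer with $R_j\le R<R_{j-1}$.
\end{notation}

Consecutive terms in the maximum defining $c(R)$ have ratio $(1+R_h)/(1+R)$. So $j$ is the smallest maximizer, and it is the only one if $R\ne R_j$. In particular, $c(R)\ge1$, with equality if and only if $R\ge R_0$.

\section{Isoperimetric Tools}

In this section we compare the number of choices that a small set of words offers with the room it occupies.

\begin{definition}
The \emph{volume} of a non-empty set $K\subseteq\Sigma^n$ is $\vol(K)=\E|K_T|$, where $T$ is a uniformly random $k$-set. For $0<\rho<1$ we let $V_\rho(K)=\E|K_{T'}|$, where $T'$ contains each position independently with probability $\rho$. For an integer $m\ge0$ we let
$$v_\rho(m)=\sum_{0\le i<m}\rho^{w(i)},$$
where $w(i)$ is the number of ones in the binary expansion of $i$.
\end{definition}

Splitting the sum according to the last or the first binary digit gives
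\begin{align}
v_\rho(m)&=v_\rho(\lceil m/2\rceil)+\rho\, v_\rho(\lfloor m/2\rfloor),\label{eq:v1}\\
v_\rho(2^h+b)&=(1+\rho)^h+\rho\, v_\rho(b)\qquad\text{for }0\le b\le 2^h.\label{eq:v2}
\end{align}
The next lemma is essentially known from the theory of traces of set systems; see~\cite{Fra,BR,AMS}. We include a direct proof, valid for every alphabet.

\begin{lemma}\label{lem:iso}
Let $0<\rho<1$ and $\alpha=\log_2(1+\rho)$. For every non-empty set of words $K$, of any length, we have $V_\rho(K)\ge v_\rho(|K|)$. Moreover, $v_\rho(m)\ge m^\alpha$ for all $m\ge1$.
\end{lemma}

\begin{proof}
We drop the subscript $\rho$. We first show by induction on $a+b$ that
\begin{equation}\label{eq:subadd}
v(a)+\rho v(b)\ge v(a+b)\qquad\text{for all integers }a\ge b\ge0 .
\end{equation}
Equality holds if $b=0$ or $a=b$, so let $a>b\ge1$. Put $a_0=\lceil a/2\rceil$, $a_1=\lfloor a/2\rfloor$, and similarly for $b$. By~\eqref{eq:v1},
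$$v(a)+\rho v(b)=\big(v(a_0)+\rho v(b_0)\big)+\rho\big(v(a_1)+\rho v(b_1)\big).$$
If $a$ and $b$ are not both odd, this is at least $v(a_0+b_0)+\rho v(a_1+b_1)=v(a+b)$. If both are odd, we exchange $b_0$ and $b_1$, which does not increase the expression. As $a_1\ge b_0$, induction gives the lower bound $(1+\rho)v((a+b)/2)=v(a+b)$.

Now let $|K|\ge2$ and pick a position where $K$ is not constant. Split $K$ according to the symbol in that position, and then delete the position. This gives sets $K_1,\dots,K_t$ with $t\ge2$ and $|K_1|\ge\dots\ge|K_t|\ge1$, and
\begin{equation}\label{eq:split}
V(K)=\rho\sum_{i=1}^tV(K_i)+(1-\rho)V\Big(\bigcup_{i=1}^t K_i\Big)\ge V(K_1)+\rho\sum_{i=2}^tV(K_i).
\end{equation}
Induction on $|K|$ and repeated use of~\eqref{eq:subadd} give $V(K)\ge v(|K|)$.

Finally, $(x+1)^\alpha-x^\alpha$ is strictly decreasing in $x$ and equals $\rho$ at $x=1$. Therefore
\begin{equation}\label{eq:power}
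a^\alpha+\rho b^\alpha\ge(a+b)^\alpha\quad\text{for }a\ge b>0,\text{ with equality only if }a=b.
\end{equation}
Together with~\eqref{eq:v1}, this gives $v(m)\ge m^\alpha$ by induction.
\end{proof}

An $h$-cube has $V_\rho=(1+\rho)^h$. Other sets of the same cardinality stay away from this value.

\begin{lemma}\label{lem:gap}
For every $h\ge0$ and $0<\rho<1$ there is $\kappa>0$, independent of the length and of the alphabet, such that $V_\rho(K)\ge(1+\rho)^h+\kappa$ whenever $|K|=2^h$ and $K$ is not a cube.
\end{lemma}

\begin{proof}
We use induction on $h$, the case $h=0$ being vacuous, and keep the notation of~\eqref{eq:split}. Unless $t=2$ and $|K_1|=|K_2|$, Lemma~\ref{lem:iso} and~\eqref{eq:power} give
$$V(K)\ge|K_1|^\alpha+\rho\sum_{i\ge2}|K_i|^\alpha>(1+\rho)^h,$$
and the middle term takes only finitely many values. Now let $t=2$ and $|K_1|=|K_2|$. If $K_1\ne K_2$, then
$$V(K)\ge2\rho\, v(2^{h-1})+(1-\rho)\,v(2^{h-1}+1)=(1+\rho)^h+\rho(1-\rho).$$
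If $K_1=K_2$, then $K_1$ is not a cube and $V(K)=(1+\rho)V(K_1)$, so induction applies.
\end{proof}

\begin{lemma}\label{lem:two}
For all $z>0$ and all integers $m\ge1$ we have $\log_2(1+zm)\le c(R,z)\,v_R(m)$. The inequality is strict if $m$ is not a power of two.
\end{lemma}

\begin{proof}
Write $c=c(R,z)$ and $\alpha=\log_2(1+R)$. For powers of two the inequality is the definition of $c$. Otherwise write $m=2^h(1+x)$ with $0<x<1$, and put $y=2^hz$ and $u=y/(1+y)$.

Suppose that $g'(\ln u)\le\alpha$. Then $g'<\alpha$ on $[\ln y,+\infty)$ by strict concavity, and so
$$\log_2(1+zm)<(1+x)^\alpha\log_2(1+y)\le c\,m^\alpha\le c\,v_R(m).$$

Suppose instead that $g'(\ln u)>\alpha$. Then $g'>\alpha$ on $(-\infty,\ln u]$, and so $\ln(1+xu)<x^\alpha\ln(1+u)$. Since $1+zm=(1+y)(1+xu)$ and $1+2y=(1+y)(1+u)$, we obtain
$$\log_2(1+zm)<(1-x^\alpha)\log_2(1+y)+x^\alpha\log_2(1+2y)\le c\,(1+R)^h(1+Rx^\alpha).$$
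The right-hand side is at most $c\,v_R(m)$ by~\eqref{eq:v2} and Lemma~\ref{lem:iso}.
\end{proof}

\begin{proposition}\label{prop:local}
Let $K\subseteq\Sigma^n$ with $1\le|K|\le n$.
\begin{itemize}
\item[(i)] For fixed $h$, if $K$ is an $h$-cube, then $\vol(K)=(1+R)^h+o(1)$.
\item[(ii)] For fixed $z>0$ we have $\log_2(1+z|K|)\le(c(R,z)+o(1))\vol(K)$.
\item[(iii)] If $R\ne R_j$, there is $\kappa=\kappa(R)>0$ such that $\log_2(1+|K|)\le(c(R)-\kappa)\vol(K)$ unless $K$ is a $j$-cube.
\end{itemize}
\end{proposition}

\begin{proof}
We realize the sets $T$ and $T'$ defining $\vol$ and $V_\rho$ as initial segments of the same random ordering of $[n]$, the length of $T'$ being an independent binomial variable.

For $\rho=R/2$ the probability that $T'\not\subseteq T$ is exponentially small in $n$. So Lemma~\ref{lem:iso} gives $\vol(K)\ge|K|^{\log_2(1+R/2)}-1$. Hence there is a constant $m_0=m_0(R,z)$ such that $\log_2(1+z|K|)\le\frac12c(R,z)\vol(K)$ whenever $|K|>m_0$. It remains to treat sets of bounded cardinality.

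Take $\rho=R$, and consider two words at distance $\ell$. The probability that they agree on exactly one of $T$ and $T'$ is at most
$$\min\left\{2(1-R/2)^\ell,\ \frac{\ell}{n}\,\E\big||T'|-k\big|\right\},$$
which tends to $0$ uniformly in $\ell$. Therefore $\vol(K)=V_R(K)+o(1)$ for sets of bounded cardinality. This gives (i), and (ii) follows from Lemmas~\ref{lem:iso} and~\ref{lem:two}. If $R\ne R_j$, then $\log_2(1+m)<c(R)v_R(m)$ for all $m\ne2^j$. This gives (iii) when $|K|\ne2^j$, and Lemma~\ref{lem:gap} gives it when $|K|=2^j$.
\end{proof}

\section{Graph Containers}

The $d$-codes are the independent sets of the graph joining distinct words at distance less than $d$. We show that sets exceeding the Singleton bound contain vertices of large degree, and we deduce an upper bound on the number of codes.

\begin{notation}
For $A\subseteq\Sigma^n$ let
$$D(A)=\max_{x\in A}|\{y\in A\mid \dH(x,y)<d\}|,$$
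with $D(\emptyset)=0$. Note that $D$ is monotone under inclusion.
\end{notation}

If $|A|=LM$, the pigeonhole principle gives $D(A)\ge L$. We need two improvements.

\begin{proposition}\label{prop:sat1}
If $|A|=LM>0$, then $D(A)\ge\min\{(L/4s)^{1+1/s},\,n^5L\}$.
\end{proposition}

\begin{proof}
Suppose that $D(A)<n^5L$. Call two words \emph{close} if their distance is at most $r/2$, and \emph{far} otherwise. Take $k$-sets $T_1,\dots,T_s$ covering $[n]$, and apply a uniformly random permutation of $[n]$ to them. Let $\Phi$ be the number of triples $(i,x,y)$ such that $x,y\in A$ are far and agree on $T_i$. By~\eqref{eq:agree},
$$\E\,\Phi\le s\,|A|\,D(A)\,(r/n)^{r/2}<\frac{|A|L}{2s^2}.$$
Fix sets $T_i$ for which $\Phi<|A|L/(2s^2)$.

We now delete words from $A$ one at a time. If some remaining word $x$ and some $i$ are such that fewer than $L/4s$ remaining words (including $x$) are close to $x$ and agree with it on $T_i$, we delete $x$ and put it in a set $A_i$.

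Suppose that all words get deleted. Then $|A_i|\ge|A|/s$ for some $i$. By the Cauchy--Schwarz inequality, at least $|A_i|^2/M\ge|A_i|L/s$ ordered pairs from $A_i$ agree on $T_i$. Charging each close pair to the member deleted first, we see that at most $|A_i|L/(2s)$ of them are close. Thus $\Phi\ge|A_i|L/(2s)\ge|A|L/(2s^2)$, a contradiction.

So a non-empty set $A'$ survives. Take $x\in A'$ and let $K$ be the set of words of $A'$ close to $x$. We have $\prod_i|K_{T_i}|\ge|K|\ge L/4s$, so $|K_{T_i}|\ge(L/4s)^{1/s}$ for some $i$. For each $y\in K$, at least $L/4s$ words of $A'$ are close to $y$ and agree with it on $T_i$. All these words are within distance $r<d$ of $x$, and different values of $y_{T_i}$ give different words. Hence $D(A)\ge(L/4s)^{1+1/s}$.
\end{proof}

For very large sets the gain over the pigeonhole principle is $B$, up to a polynomial factor. This is what produces the square root of $B$ in~\eqref{eq:range}. The claim in the proof adapts the argument behind Tits' inequality for Steiner systems~\cite{Tits}.

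\begin{proposition}\label{prop:sat2}
If $|A|=LM$ and $L>2^{10n^2}$, then $D(A)\ge LB/n^{s+4}$.
\end{proposition}

\begin{proof}
We may assume that $D(A)\le2^nL$. For $x\in A$ and $U\subseteq[n]$, let $f_x(U)$ be the number of words of $A$ that agree with $x$ on $U$. For every $k$-set $T$ and all $U,U'\subseteq[n]$ we have
$$\sum_{x\in A}\frac{L}{f_x(T)}=L|A_T|\le|A|,\qquad
\sum_{x\in A}\frac{f_x(U)f_x(U')}{f_x(U\cup U')f_x(U\cap U')}\le|A|.$$
To see the second inequality, consider a class of $f$ words of $A$ with the same restriction to $U\cap U'$. It contributes $1/f$ times the sum of $f_x(U)f_x(U')$ over the distinct pairs $(x_U,x_{U'})$ occurring in the class, and that sum is at most $f^2$.

By Markov's inequality we can fix $x\in A$ with
\begin{equation}\label{eq:markov}
\sum_{|T|=k}\frac{L}{f_x(T)}\le3B,\qquad
\sum_{U,U'}\frac{f_x(U)f_x(U')}{f_x(U\cup U')f_x(U\cap U')}\le3\cdot4^n .
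\end{equation}
Let $\varphi(U)=\log_2(L/f_x(U))$. The function $\varphi$ is non-decreasing and $\varphi([n])=\log_2L>10n^2$. If $|U|\ge k$, then $f_x(U)\le D(A)$ and so $\varphi(U)\ge-n$. Hence~\eqref{eq:markov} gives
\begin{equation}\label{eq:submod}
\varphi(U\cup U')\le\varphi(U)+\varphi(U')+4n\qquad\text{whenever }|U\cap U'|\ge k.
\end{equation}
For a $k$-set $T$ let $\cl(T)=\{i\notin T\mid\varphi(T\cup\{i\})\le n\}$, and call $T$ \emph{thin} if $|\cl(T)|<s$.

\begin{claim}
At least $B/n^2$ of the $k$-sets are thin.
\end{claim}

\begin{proof}[Proof of the claim]
Every $k$-set $T$ lies in a set $W$ with $|W|=k+1$ and $\varphi(W)>6n$. Otherwise we could merge the $r$ sets $T\cup\{i\}$ one by one using~\eqref{eq:submod}, and obtain $\varphi([n])\le10n^2$.

For such a set $W$, the $k+1$ sets $\cl(W\setminus\{a\})$ with $a\in W$ are disjoint from $W$. They are also pairwise disjoint. Indeed, if $i$ belongs to those for $a$ and for $b\ne a$, then~\eqref{eq:submod} applies to $(W\setminus\{a\})\cup\{i\}$ and $(W\setminus\{b\})\cup\{i\}$, and gives $\varphi(W)\le6n$. So one of them has at most $(n-k-1)/(k+1)<s$ elements.

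Thus every $k$-set is obtained from a thin one by adding an element and then removing an element, which can be done in at most $n^2$ ways.
\end{proof}

By~\eqref{eq:markov}, at most $B/(2n^2)$ of the $k$-sets have $f_x(T)<L/(6n^2)$. So at least $B/(2n^2)$ thin sets $T$ have $f_x(T)\ge L/(6n^2)$. Fix one of them. Among the words of $A$ agreeing with $x$ on $T$, at most $n2^{-n}L\le L/(12n^2)$ also agree with $x$ in a position outside $T\cup\cl(T)$. Therefore at least $L/(12n^2)$ words of $A$ agree with $x$ on $T$ and in fewer than $k+s$ positions in total. Each such word is counted for at most $n^{s-1}$ sets $T$. We conclude that $D(A)\ge LB/(24n^{s+3})\ge LB/n^{s+4}$.
\end{proof}

We feed these estimates into the algorithm of~\cite{KW}.

\begin{proposition}\label{prop:containers}
There is a number
$$\Xi=\left(o(1)+O\!\left(\frac{n^{s+6}\ln^2q}{B}\right)\right)M$$
and a collection of at most $e^{\Xi}$ pairs $(F,A)$ of disjoint subsets of $\Sigma^n$, each with $|F|\le\Xi$ and $D(A)\le\sqrt n$, such that the families
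$\{F\cup I\mid I\subseteq A\text{ is a $d$-code}\}$
partition the set of all $d$-codes.
\end{proposition}

\begin{proof}
Fix an ordering of $\Sigma^n$. Given a $d$-code $\mC$, start from $F=\emptyset$ and $A=\Sigma^n$. As long as $D=D(A)>\sqrt n$, take the first word $x\in A$ attaining the maximum in $D(A)$ and ask whether $x\in\mC$. If so, add $x$ to $F$ and delete from $A$ the $D$ words at distance less than $d$ from $x$. If not, delete only $x$. This defines a binary decision tree. The codes arriving at a leaf $(F,A)$ are exactly the sets $F\cup I$, with $I\subseteq A$ a $d$-code.

To count the leaves, define
$$D_0(L)=\begin{cases}
\sqrt n&\text{if }L\le n^{1/4},\\
\min\{(L/4s)^{1+1/s},\,n^5L\}&\text{if }n^{1/4}<L\le2^{10n^2},\\
LB/n^{s+4}&\text{if }L>2^{10n^2},
\end{cases}
\qquad
\Xi=\sum_{a=1}^{q^n}\frac{\ln D_0(a/M)}{D_0(a/M)}.$$
We have $D_0\ge8$ for large $n$. Applying Propositions~\ref{prop:sat1} and~\ref{prop:sat2} to subsets of $A$, we see that at every step $D\ge D_0(a/M)$ for all $a\le|A|$.

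Walk down the tree at random, answering ``yes'' with probability $1/D$. A step that deletes $t$ words, where $t\in\{1,D\}$, has probability at least $\exp(-t\ln D/D)$. Since $\ln D/D$ is decreasing for $D\ge8$, every leaf is reached with probability at least $e^{-\Xi}$. So there are at most $e^\Xi$ leaves. As each ``yes'' has probability at most $1/e$, we also get $|F|\le\Xi$.

On each of the three ranges, the summand in $\Xi$ is non-increasing and at most $1$. Comparing with integrals,
$$\frac{\Xi-3}{M}\le\frac{\ln n}{n^{1/4}}
+\int_{n^{1/4}}^{\infty}\frac{2\ln L}{(L/4s)^{1+1/s}}\,dL
+\int_1^{2^{10n^2}}\frac{\ln(n^5L)}{n^5L}\,dL
+\frac{n^{s+4}}{B}\int_1^{q^r}\frac{\ln(LB)}{L}\,dL .$$
The first three terms are $o(1)$ and the last one is $O(n^{s+6}\ln^2q/B)$.
\end{proof}

The sets $A$ produced by the algorithm have a simple geometry.

\begin{lemma}\label{lem:clusters}
If $D(A)\le\sqrt n$, then $A$ can be partitioned into sets $K$, called \emph{clusters}, each of cardinality at most $\sqrt n$ and diameter less than $d$, such that $\sum_K\vol(K)\le(1+o(1))M$.
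\end{lemma}

\begin{proof}
Join two words of $A$ if their distance is at most $r/\sqrt n$, and take the connected components as clusters. A connected set of at most $\lfloor\sqrt n\rfloor+1$ words has diameter at most $r<d$. As $D(A)\le\sqrt n$, no connected set has exactly $\lfloor\sqrt n\rfloor+1$ words. This gives the bounds on cardinality and diameter.

For every $k$-set $T$, the sum $\sum_K|K_T|$ is at most $M$ plus the number of pairs of words that lie in different clusters and agree on $T$. We have $|A|\le\sqrt nM$, so $A$ contains at most $nM$ pairs at distance less than $d$. Averaging over $T$ and using~\eqref{eq:agree}, we get
$$\sum_K\vol(K)\le M+nM(r/n)^{r/\sqrt n}=(1+o(1))M.\qedhere$$
\end{proof}

\begin{theorem}\label{thm:upper}
For fixed $z>0$ and every sequence of alphabet sizes $q\ge2$ we have
$$\log_2\sum_{\mC}z^{|\mC|}\le\left(c(R,z)+o(1)+O\!\left(\frac{n^{s+6}\ln^2q}{B}\right)\right)M,$$
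where the sum is over all $d$-codes in $\Sigma^n$.
\end{theorem}

\begin{proof}
A $d$-code has at most one word in each cluster. So a pair $(F,A)$ from Proposition~\ref{prop:containers} contributes at most $z^{|F|}\prod_K(1+z|K|)$ to the sum. By Proposition~\ref{prop:local}(ii) and Lemma~\ref{lem:clusters}, the product is at most $2^{(c(R,z)+o(1))M}$. Summing over the pairs gives the result.
\end{proof}

\section{Packings of Cubes}

The members of a packing have disjoint projections on every $k$-set, so their volumes add up to at most $M$. In this section we attain this bound asymptotically. The difficulty is that the room taken by a cube depends on the $k$-set, and the projections must fit together for all $B$ of the $k$-sets at once.

We use translates of a hyperplane in a linear MDS code, an idea related to the block spreading constructions of Wilson~\cite{Wil} and Blanchard~\cite{Bla}. The next lemma provides the control we need, over an alphabet whose dimension is only polynomial in $n$.

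\begin{lemma}\label{lem:linear}
Let $p>2n^2$ be a prime, let $t\ge1$, and put $G=\F_p^{kt}$. For $1\le\nu\le t$, let $a_\nu\in[n]$ and $y_\nu\in\F_p^n$. Then there exist an $\F_p$-subspace $\mE\subseteq G^n$ that projects bijectively onto $G^T$ for every $k$-set $T$, a non-zero linear form $\sigma:\mE\to\F_p$, and words $u_\nu\in G^n$ vanishing outside position $a_\nu$, such that for all $\nu$ and all $k$-sets $T$
$$\sigma_T(u_\nu)=\begin{cases}\prod_{l\in T\setminus\{a_\nu\}}y_{\nu,l}&\text{if }a_\nu\in T,\\ 0&\text{otherwise.}\end{cases}$$
Here $\sigma_T:G^n\to\F_p$ is the linear form sending $x$ to $\sigma(e)$, where $e\in\mE$ is determined by $e_T=x_T$.
\end{lemma}

\begin{proof}
It suffices to treat $t=1$: in general, one takes the direct sum of the $t$ codes, adds up their linear forms, and pads the symbols of each $u_\nu$ with zeros. So we drop the index $\nu$.

View $[n]$ as a set of non-zero elements of $\F_p$. For all but at most $\binom n2$ values of $\lambda\in\F_p$, the elements $y_l+\lambda l$ with $l\ne a$ are non-zero and distinct. Choose $k$ distinct such values $\lambda_1,\dots,\lambda_k$. By Lagrange interpolation there are $\mu_1,\dots,\mu_k\in\F_p$ with $\sum_i\mu_if(\lambda_i)=f(0)$ for all polynomials $f$ of degree less than $k$.

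Let $\mE_i\subseteq\F_p^n$ be the Reed--Solomon code of dimension $k$ with evaluation point $0$ in position $a$ and $-1/(y_l+\lambda_il)$ in position $l\ne a$. Let $\mE=\mE_1\oplus\dots\oplus\mE_k\subseteq(\F_p^k)^n$. A word of $\mE$ corresponds to $k$ polynomials, and we let $\sigma$ be the sum of their coefficients of $X^{k-1}$. Let $u$ have the symbol $(\mu_1,\dots,\mu_k)$ in position $a$ and zeros elsewhere.

If $a\notin T$, then $u_T=0$. If $a\in T$, then the word of $\mE$ agreeing with $u$ on $T$ corresponds to the polynomials
$$\mu_i\prod_{l\in T\setminus\{a\}}\big(1+(y_l+\lambda_il)X\big),\qquad 1\le i\le k.$$
Hence $\sigma_T(u)=\sum_i\mu_i\prod_{l\in T\setminus\{a\}}(y_l+\lambda_il)=\prod_{l\in T\setminus\{a\}}y_l$.
\end{proof}

\begin{theorem}\label{thm:packing}
Fix an integer $m\ge1$ and real numbers $\theta_0,\dots,\theta_m\ge0$ with sum $1$. If $\ln q\ge n^{m+2}$, then $\Sigma^n$ contains a packing that has
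$$\left(\frac{\theta_h}{(1+R)^h}+o(1)\right)M$$
cubes of dimension $h$, for each $0\le h\le m$.
\end{theorem}

\begin{proof}
Choose a prime $p$ with $n^{m+2}\le p\le2n^{m+2}$. We apply Lemma~\ref{lem:linear} with one index for each pair $(J,a)$, where $a\in J\subseteq[n]$ and $|J|\le m$. For this index we take the position $a$, and the vector with entries $2$ on $\{l\in J\mid l<a\}$ and $1$ elsewhere. There are $O(n^m)$ pairs, so $q_0=|G|$ satisfies $\ln q_0=O(n^{m+1}\ln n)$. We obtain words $u_{J,a}$, non-zero exactly in position $a$, with
$$\sigma_T(u_{J,a})=2^{|\{l\in T\cap J\,\mid\, l<a\}|}\ \text{ if }a\in T,\qquad \sigma_T(u_{J,a})=0\ \text{ if }a\notin T.$$
Fix $e_1\in\mE$ with $\sigma(e_1)=1$. For $|J|\le m$ define the $|J|$-cube $Q_J$ and the word $w_J$ by
$$Q_J=\Big\{\sum_{a\in J'}u_{J,a}\ \Big|\ J'\subseteq J\Big\},\qquad w_J=e_1+\sum_{a\in J}u_{J,a}.$$
As $a$ runs through $T\cap J$, the values $\sigma_T(u_{J,a})$ are $1,2,4,\dots$. By uniqueness of binary expansions, the following hold for every $k$-set $T$:
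\begin{itemize}
\item[(a)] $\sigma_T(Q_J)=\{0,1,\dots,2^{|T\cap J|}-1\}$ and $\sigma_T(w_J)=2^{|T\cap J|}$;
\item[(b)] two words of $Q_J$ with the same value of $\sigma_T$ agree on $T$.
\end{itemize}

The number $\Lambda_h=\sum_{|J|=h}2^{|T\cap J|}$ does not depend on the $k$-set $T$. Averaging over $T$ and using Proposition~\ref{prop:local}(i), we get $\Lambda_h\sim(1+R)^h\binom nh$. Let $J_1,J_2,\dots$ be a list in which each subset of $[n]$ of cardinality $h\le m$ appears $\lfloor\theta_hp/\Lambda_h\rfloor$ times. Then $\sum_b2^{|T\cap J_b|}\le p$ for every $k$-set $T$. For each index $b$ in the list and each $e\in\ker\sigma$, consider the cube
$$Q(b,e)=e+w_{J_1}+\dots+w_{J_{b-1}}+Q_{J_b}.$$

We claim that these cubes form a packing. Suppose that a word of $Q(b,e)$ and a word of $Q(b',e')$ agree on a $k$-set $T$, so that they have the same value of $\sigma_T$. By (a), the sets $\sigma_T(Q(b,e))$ do not depend on $e$, and as $b$ varies they are consecutive disjoint intervals in $\{0,\dots,p-1\}$. Hence $b=b'$. By (b), the two summands from $Q_{J_b}$ agree on $T$. Therefore $e_T=e'_T$, and so $e=e'$. This proves the claim. The number of $h$-cubes is
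$$\left\lfloor\frac{\theta_hp}{\Lambda_h}\right\rfloor\binom nh\frac{q_0^k}{p}=\left(\frac{\theta_h}{(1+R)^h}+o(1)\right)q_0^k .$$

It remains to enlarge the alphabet. We have $q/q_0\ge n^3$, so by~\eqref{eq:prime} there is a prime $q_1\ge n$ with $q_0q_1\le q$ and $(q_0q_1)^k\sim M$. Embed $G\times\F_{q_1}$ in $\Sigma$. Pairing each cube, position by position, with each word of a Reed--Solomon code of dimension $k$ over $\F_{q_1}$ gives the desired packing.
\end{proof}

Over alphabets of polynomial size, a simpler construction already gives more codes than the subsets of an MDS code.

\begin{proposition}\label{prop:poly}
If $R<\log_2(3/2)$ and $q\ge n^3$, then $\liminf M^{-1}\log_2N_q(n,d)>1$.
\end{proposition}

\begin{proof}
Fix a small $\varepsilon>0$. Since $q^{3/5}=o(q/n)$, there is a prime $p$ with $q-p=(\varepsilon+o(1))q/n$. Take a surjection $\Sigma\to\F_p$ under which $q-p$ symbols have two preimages and the others have one. A Reed--Solomon code of dimension $k$ over $\F_p$ has $(e^{-\varepsilon R}+o(1))M$ words, and their preimages form a packing. The symbols of a random codeword are uniform and pairwise independent. By Bonferroni's inequality, a proportion at least $\varepsilon-\varepsilon^2/2-o(1)$ of the cubes have positive dimension. Each of these offers at least three choices instead of two, so
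$$M^{-1}\log_2N_q(n,d)\ge e^{-\varepsilon R}\big(1+(\varepsilon-\varepsilon^2/2)\log_2(3/2)\big)-o(1).$$
For small $\varepsilon$ the main term exceeds $1$.
\end{proof}

\section{The Typical Code of Given Distance}

We now combine the two bounds.

\begin{definition}\label{def:adm}
The sequence $q=q(n)$ is \emph{admissible} if
\begin{equation}\label{eq:upperq}
\ln q\le n^{-4-1/R}\sqrt B
\end{equation}
and one of the following holds for each large $n$:
\begin{itemize}
\item[(i)] $j=0$, and either $q\ge n^3$ or $q\ge n$ is a prime power;
\item[(ii)] $j\ge1$ and $\ln q\ge n^{j+2}$.
\end{itemize}
\end{definition}

Since $s\le1+1/R$, condition~\eqref{eq:upperq} implies that $n^{s+6}\ln^2q/B=o(1)$. In particular, $\Xi=o(M)$ in Proposition~\ref{prop:containers}.

\begin{theorem}\label{thm:count}
Let $k/n\to R\in(0,1)$ and $d=n-k+1$. If $q$ is admissible, then
$$N_q(n,d)=2^{(c(R)+o(1))q^k}.$$
The upper bound only requires~\eqref{eq:upperq}.
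\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper} with $z=1$. For the lower bound, there is a packing of $P\sim M/(1+R)^j$ cubes of dimension $j$. This follows from Reed--Solomon codes and~\eqref{eq:prime} if $j=0$, and from Theorem~\ref{thm:packing} with $m=j$ and $\theta_j=1$ if $j\ge1$. It yields $(2^j+1)^P=2^{(c(R)+o(1))M}$ codes.
\end{proof}

Theorem~\ref{thm:count} and Proposition~\ref{prop:poly} give the following threshold.

\begin{corollary}
Suppose that $q\ge n^3$ and that~\eqref{eq:upperq} holds. Then $N_q(n,d)=2^{(1+o(1))q^k}$ if and only if $R\ge\log_2(3/2)$.
\end{corollary}

We turn to the structure of a random code.

\begin{theorem}\label{thm:structure}
Suppose that $R_j<R<R_{j-1}$ and that $q$ is admissible. Let $\mC$ be chosen uniformly among the $d$-codes in $\Sigma^n$. With probability $1-o(1)$, there is a packing of $(1+o(1))q^k/(1+R)^j$ cubes of dimension $j$ that covers all but $o(q^k)$ words of $\mC$, and
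$$|\mC|=\left(\frac{2^j}{(2^j+1)(1+R)^j}+o(1)\right)q^k .$$
\end{theorem}

\begin{proof}
Write $c=c(R)$, and let $\iota(A)$ be the number of $d$-codes contained in $A$. Choose $\varepsilon=\varepsilon(n)\to0$ with $\varepsilon M\to+\infty$, such that $N_q(n,d)\ge2^{(c-\varepsilon)M}$ and Proposition~\ref{prop:containers} gives at most $2^{\varepsilon M}$ pairs. The pairs with $\iota(A)<2^{(c-3\varepsilon)M}$ account for a vanishing proportion of the codes. We may therefore condition on a pair $(F,A)$ with $\iota(A)\ge2^{(c-3\varepsilon)M}$.

Split $A$ into clusters as in Lemma~\ref{lem:clusters}, and let $\Pi=\prod_K(1+|K|)$. By Proposition~\ref{prop:local},
$$(c-o(1))M\le\log_2\iota(A)\le\log_2\Pi\le(c+o(1))\sum_K\vol(K)-\kappa\sum_{K\text{ not a $j$-cube}}\vol(K).$$
Recall that $\sum_K\vol(K)\le(1+o(1))M$. It follows that $\sum_K\vol(K)\sim M$, that the last sum is $o(M)$, and that
\begin{equation}\label{eq:tight}
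\iota(A)\ge2^{-o(M)}\,\Pi .
\end{equation}
Volumes are at least $1$. So $o(M)$ clusters are not $j$-cubes, and $(1+o(1))M/(1+R)^j$ clusters are $j$-cubes.

Say that two of these cubes \emph{conflict} if some word of one is at distance less than $d$ from some word of the other. Take a maximal collection of disjoint conflicting pairs, and let $\mu$ be its size. Each pair excludes at least one of its $(2^j+1)^2$ joint choices, so $\iota(A)\le(1-(2^j+1)^{-2})^\mu\,\Pi$. By~\eqref{eq:tight} we have $\mu=o(M)$. The remaining $j$-cubes form a packing $\mP$ of the required size. The words of $\mC$ outside $\mP$ lie in $F$ or in the $o(M)$ discarded clusters, at most one in each cluster, so there are $o(M)$ of them.

Finally, fix $\eta>0$. Consider the $\Pi$ ways of choosing at most one word from each cluster. By Hoeffding's inequality, at most $2\exp(-2\eta^2|\mP|)\,\Pi$ of them meet a proportion of the cubes of $\mP$ that differs from $2^j/(2^j+1)$ by more than $\eta$. By~\eqref{eq:tight} this number is $o(\iota(A))$, which gives the formula for $|\mC|$.
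\end{proof}

The same method applies to codes of prescribed cardinality. Following~\cite{GR}, let $\deltaH(n,S,d)$ be the proportion of $d$-codes among the subsets of $\Sigma^n$ of cardinality $S$.

\begin{theorem}\label{thm:density}
For every $\beta\in(0,1)$ there is $C=C(R,\beta)$ with the following property. If $\ln q\ge n^C$, condition~\eqref{eq:upperq} holds, and $S/q^k\to\beta$, then
$$\deltaH(n,S,d)=2^{(\Psi+o(1))q^k}\binom{q^n}{S}^{-1},\qquad\text{where }\ \Psi=\min_{z>0}\big(c(R,z)-\beta\log_2z\big).$$
\end{theorem}

\begin{proof}
We must show that there are $2^{(\Psi+o(1))M}$ $d$-codes of cardinality $S$. Since $c(R,z)\ge\log_2(1+z)$, the function to be minimized tends to infinity at both ends of $(0,+\infty)$. Fix a minimizer $z$. The upper bound follows from Theorem~\ref{thm:upper}.

Near $z$, the function $c(R,\cdot)$ is the maximum of finitely many of its defining terms. The derivative of the $h$-th term with respect to $\log_2z$ is $\pi_h/(1+R)^h$, where $\pi_h=2^hz/(1+2^hz)$. By minimality, $\beta$ lies between the one-sided derivatives of $c(R,\cdot)$ with respect to $\log_2 z$. So there are weights $\theta_h\ge0$ with sum $1$, supported on the finitely many maximizers $h$, such that
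$$\beta=\sum_h\frac{\theta_h\pi_h}{(1+R)^h}.$$
For $C$ large enough, Theorem~\ref{thm:packing} gives a packing with $P_h\sim\theta_hM/(1+R)^h$ cubes of dimension $h$, for each $h$ with $\theta_h>0$. Choose integers $S_h\sim\pi_hP_h$ with sum $S$, and take one word from each of $S_h$ cubes of dimension $h$. By Stirling's formula, the logarithm of the number of resulting codes is
$$\sum_h\log_2\left(\binom{P_h}{S_h}2^{hS_h}\right)=\sum_hP_h\big(\log_2(1+2^hz)-\pi_h\log_2z+o(1)\big)=(\Psi+o(1))M.\qedhere$$
\end{proof}

\section{Very Large Alphabets}

We finally show that~\eqref{eq:upperq} cannot be weakened by more than a polynomial factor. The tool is the random greedy algorithm. Its analysis follows a standard pattern; see Bennett and Bohman~\cite{BB}, whose results concern hypergraphs of fixed uniformity. Here the uniformity is $B$, so we give the details.

We use Freedman's inequality~\cite{Fre} in the following form. If a martingale starts at $0$, has increments bounded by $b$ in absolute value, and its conditional variances always add up to at most $v$, then it reaches absolute value $a$ with probability at most $2\exp(-a^2/(2v+2ab))$.

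\begin{proposition}\label{prop:greedy}
If $\ln q\ge n^2$, then
$$\ln N_q(n,d)\ge(1-o(1))\big(1-q^{-1/(40B)}\big)\,rM\ln q .$$
\end{proposition}

\begin{proof}
Note that $B=q^{o(1)}$. Starting from the empty code, we repeatedly add a uniformly random element of the set $A_i$ of words at distance at least $d$ from the $i$ words chosen so far.

A \emph{cell} is the set of the $q^r$ words with a given restriction to a given $k$-set. Every word lies in $B$ cells, and two distinct cells share at most $q^{r-1}$ words. A cell is \emph{empty} if it contains no chosen word, so $A_i$ consists of the words all of whose cells are empty at time $i$. For a cell $\gamma$ let $X_\gamma(i)=|A_i\cap\gamma|/q^r$. Put $S=\lfloor(1-q^{-1/(40B)})M\rfloor$, and for $0\le i\le S$ let
$$u_i=1-i/M,\qquad y_i=u_i^{B-1},\qquad \varepsilon_i=q^{-1/4}u_i^{-6B}.$$
Then $y_i\ge u_i^B\ge q^{-1/40}$ and $q^{-1/4}\le\varepsilon_i\le q^{-1/10}$. We write $a\pm b$ for a number in $[a-b,a+b]$. Let $\tau$ be the first time $i\le S$ at which some empty cell violates
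\begin{equation}\label{eq:track}
X_\gamma(i)=y_i\pm\varepsilon_i ,
\end{equation}
and let $\tau=S$ if there is none. For each $k$-set exactly $u_iM$ of its cells are empty, so for $i<\tau$ we have
\begin{equation}\label{eq:avail}
|A_i|=u_iMq^r(y_i\pm\varepsilon_i)\ge q^{n-1}.
\end{equation}

Fix a cell $\gamma$. Let $Z_i=X_\gamma(i)-X_\gamma(i+1)$ if $i<\tau$ and $\gamma$ is empty at time $i+1$, and let $Z_i=0$ otherwise. Then $0\le Z_i\le B/q$. Let $\E_i$ denote expectation given the first $i$ steps. Suppose that $i<\tau$ and that $\gamma$ is empty at time $i$. By inclusion-exclusion, each word of $A_i\cap\gamma$ shares a cell with $(B-1)q^r(y_i\pm\varepsilon_i)\pm B^2q^{r-1}$ words of $A_i\setminus\gamma$. Therefore
$$\E_iZ_i=\frac{(y_i\pm\varepsilon_i)\big((B-1)(y_i\pm\varepsilon_i)\pm B^2/q\big)}{u_iM(y_i\pm\varepsilon_i)}=\frac{B-1}{u_iM}\,(y_i\pm4\varepsilon_i).$$
In all other cases $\E_iZ_i=0$. Taylor's formula and Bernoulli's inequality give
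$$y_i-y_{i+1}=\frac{B-1}{u_iM}\,(y_i\pm\varepsilon_i),\qquad \varepsilon_{i+1}-\varepsilon_i\ge\frac{6B\varepsilon_i}{u_iM}.$$
Consider the martingale $Y_t=\sum_{i<t}(Z_i-\E_iZ_i)$. If $\gamma$ is empty at time $\tau$, then
$$|X_\gamma(\tau)-y_\tau|\le|Y_\tau|+\sum_{i<\tau}\frac{5B\varepsilon_i}{u_iM}\le|Y_\tau|+\varepsilon_\tau-q^{-1/4}.$$
The conditional variances of the martingale add up to at most
$$\frac Bq\sum_i\E_iZ_i\le\frac{2B}{q}\sum_i(y_i-y_{i+1})\le\frac{2B}q .$$
So $|Y_\tau|\ge q^{-1/4}$ has probability at most $2\exp(-\sqrt q/(6B))$. There are only $BM\le q^{2n}$ cells. Hence with probability $1-o(1)$ condition~\eqref{eq:track} holds for all empty cells at time $\tau$, which forces $\tau=S$.

By~\eqref{eq:avail}, each run with $\tau=S$ has probability at most $q^{-(n-1)S}$, so there are at least $\frac12q^{(n-1)S}$ such runs. A code arises from at most $S!\le q^{kS}$ of them. Thus $N_q(n,d)\ge\frac12q^{(r-1)S}$, and the statement follows since $r$ and $S$ tend to infinity.
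\end{proof}

\begin{theorem}\label{thm:large}
Let $k/n\to R\in(0,1)$ and suppose that $\ln q\ge\sqrt B$. Then $q^{-k}\ln N_q(n,d)\to+\infty$. More precisely, the following hold.
\begin{itemize}
\item[(i)] If $\sqrt B\le\ln q\le B$, then for large $n$
$$\frac{d}{100}\cdot\frac{q^k\ln^2q}{B}\le\ln N_q(n,d)\le n^{8+1/R}\cdot\frac{q^k\ln^2q}{B}.$$
\item[(ii)] If $B=o(\ln q)$, then $\ln N_q(n,d)\sim(d-1)q^k\ln q$, and almost every $d$-code has $(1-o(1))q^k$ words.
\end{itemize}
\end{theorem}

\begin{proof}
We have $1-q^{-1/(40B)}\ge\frac1{80}\min\{1,\ln q/B\}$. So Proposition~\ref{prop:greedy} gives the first assertion and the lower bound in (i). The upper bound in (i) follows from Theorem~\ref{thm:upper}, as $s+6\le7+1/R$.

In case (ii), Proposition~\ref{prop:greedy} gives $N_q(n,d)\ge q^{(1-o(1))rM}$. A $d$-code is determined by its projection on the first $k$ positions together with one completion of each projected word. So at most $2^Mq^{\beta rM}$ codes have cardinality at most $\beta M$. Taking $\beta=1$, and then any fixed $\beta<1$, proves (ii).
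\end{proof}

\section{Discussion and Future Work}

For admissible alphabets and away from the rates $R_h$, the typical $d$-code fills a constant fraction of the Singleton bound, and it sits in an asymptotically optimal packing of cubes whose dimension depends only on the rate. For $\ln q$ much larger than $\binom nk$ it nearly attains the Singleton bound instead. The latter regime is the one that corresponds to fixing $n$ and letting $q$ grow, as in~\cite{GR}.

Three cases are not settled by our results. For $R<\log_2(3/2)$ and $n^3\le q<\exp(n^{j+2})$ we only show that the limit points of $q^{-k}\log_2N_q(n,d)$ lie in $(1,c(R)]$; a version of Theorem~\ref{thm:packing} over alphabets of polynomial size would close this gap. At the rates $R_h$, cubes of two consecutive dimensions give the same exponent, and we do not know which of them is typical. Finally, for $\sqrt B\le\ln q\le B$ we determine $\ln N_q(n,d)$ only up to a polynomial factor in $n$, and the cardinality of the typical code remains open.

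\end{document}
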